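# Nonblocking Supervisory Control of Timed Automata with Drifting Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisor synthesis for timed automata assumes that all clocks advance at exactly the same rate. This paper removes that assumption for diagonal-free, strongly non-Zeno plants. Each clock advances at an unknown, varying rate from a positive interval, all guards stay exact, and the supervisor reads the clocks and may preempt time by forcible events. For any number of clocks and any rational drift bounds $0\le\varepsilon^-<\varepsilon<\varepsilon^+<1$, we compute a supervisor, given by finitely many linear constraints, that is controllable and nonblocking under drift $\varepsilon$. It is at least as permissive as every supervisor, finite or not, that is controllable under drift $\varepsilon^+$ and needs only drift $\varepsilon^-$ to reach a marked state. For safety requirements, it follows that the largest tolerable drift is computable to any precision. Some loss is unavoidable: we give a four-clock plant whose maximally permissive supervisor has no finite linear description. For two clocks with location-independent rate intervals, the maximally permissive nonblocking supervisor is computed exactly.

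## I. Introduction

Supervisory control theory [1] asks for a supervisor that disables only controllable events, keeps a marked state reachable, and restricts the plant as little as possible. Timed discrete-event systems [2] add a tick event, together with forcible events that can preempt it. Timed automata (TA) [3] replace the tick by real-valued clocks, and their supervisors were first synthesized on the region graph [4].

Rashidinejad, Reniers and Fabian [5] avoid building that graph. They compute predicates on the clocks of the plant and use them to strengthen its guards and invariants. Regions remain in their analysis, where they guarantee termination.

Regions rely on all clocks running at the same speed, which physical clocks do not do. In the usual model of drift, each rate varies in $[1-\varepsilon,1+\varepsilon]$ [6], [7]. There is then no finite bisimulation, and in general not even a finite simulation quotient [8]. Predicates can still be computed, so this is a setting in which a method without abstraction is really needed. The question is whether such a method can be made to terminate, and how much permissiveness this costs.

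Existing approaches leave this question unanswered. Robust verification [6], [9] analyzes a given closed loop. Robust timed games [10], [11] perturb the delays chosen by the controller and keep the clocks synchronous. For linear hybrid automata, safety controllers are obtained by fixpoint procedures that need not terminate [12], [13]. Games with known constant rates, in which a variable is reset whenever its rate changes, reduce to timed games [14].

The closest work is that of Henzinger, Horowitz and Majumdar [15]. They study LTL control of initialized rectangular games through finite quotients: game similarity in two dimensions and game trace equivalence in general. Nonblockingness, however, is not a linear-time property. Moreover, Section V shows that no finite polyhedral quotient describes the maximally permissive state-feedback supervisor considered here.

For diagonal-free, strongly non-Zeno plants, this paper proves the following.

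- With any number of clocks, nonblocking synthesis is solvable up to an arbitrarily small change of the rate bounds (Theorem 1). The positive rate intervals may even change between locations without a reset, a feature that makes exact reachability undecidable [7].
- For safety requirements, the largest tolerable drift is a computable real number (Corollary 1).
- With two clocks and location-independent rate intervals, the maximally permissive nonblocking supervisor is finite and exactly computable (Theorem 2).
- With four clocks, it need not be finite (Proposition 1).

The idea of trading robustness for termination is due to earlier work, notably Fränzle [16] and, for discrete-time synthesis, Liu [17]. The difficulty here is that only the rates have slack. A rounded state must still meet every guard, including equalities, at exactly the same instant as the true state. We achieve this by rounding only when no clock is about to reach an integer, and by rescaling each clock's distance to its next integer.

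Section II defines the model. Sections III and IV treat arbitrarily many clocks and two clocks, respectively. Section V presents the four-clock plant, and Section VI concludes. As in [5], the proofs are collected in the appendices.

## II. Preliminaries

**Definition 1 (Plant).** A plant is a deterministic TA $G=(C,L,\Sigma,E,L_m,l_0,I)$ as in [5], with uncontrollable events $\Sigma_{uc}$ and forcible events $\Sigma_{for}$, such that:

- **(A1)** Guards are Boolean combinations of constraints $x<k$, $x=k$ and $x>k$, and invariants are conjunctions of constraints $x\le k$, where $k\in\mathbb N$.
- **(A2)** For every cycle of edges there is a clock $x$ such that some edge of the cycle resets $x$ and some guard of the cycle implies $x\ge1$. ∎

Assumption (A1) excludes the diagonal constraints allowed in [5]. Assumption (A2) is strong non-Zenoness [18]. We write $n=|C|\ge1$ and $K=|L|(n+1)$, and $M\ge1$ is an integer bounding all constants. Requirement automata are included by completion and synchronous product, as in [5], so that a violation leads to a blocking location. The assumptions then apply to the product.

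A *state* is a pair $(l,u)$ with $u\in\mathbb R_{\ge0}^C$. It is *marked* if $l\in L_m$. The set of states that satisfy their invariant is $\mathit{Inv}$. An edge $(l,\sigma,g,r,l')$ gives a *transition* $(l,u)\to(l',u[r])$ if $u\models g$ and both states are in $\mathit{Inv}$. The transition is *preemptive* if $\sigma$ is forcible, or if $u(x)=k$ for some conjunct $x\le k$ of $I(l)$. In the second case the plant itself cannot wait.

**Definition 2 (Rates and Runs).** A *rate assignment* $R$ gives, for each location $l$ and clock $x$, a closed interval $R(l,x)$ with positive rational endpoints. An *$R$-trajectory* is a continuous, piecewise linear path $f$ on $[0,\tau]$, $\tau\ge0$, in one location $l$, along which each clock $x$ has slopes in $R(l,x)$. An *$R$-run* is a finite sequence of consecutive $R$-trajectories and transitions. ∎

For drift $\varepsilon$, the assignment $R_\varepsilon$ has all intervals equal to $[1-\varepsilon,1+\varepsilon]$. We write $R\Subset R'$ if every interval of $R$ lies in the interior of the corresponding interval of $R'$.

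**Definition 3 (Supervisor and Closed Loop).** A *supervisor* is a set $W\subseteq\mathit{Inv}$ of allowed states.

- $F(W)$ is the set of states of $W$ with a preemptive transition into $W$.
- $\mathit{wait}_R(W)$ is the set of states $s$ for which there is $\eta>0$ such that all $R$-trajectories from $s$ of duration at most $\eta$ stay in $W$.

The *closed loop* of $W$ under $R$ consists of the transitions between states of $W$, and of the $R$-trajectories in $W$ whose points, except possibly the last, lie in $\mathit{wait}_R(W)$. ∎

Thus time passes only where waiting is safe for every rate. The supervisor cannot select the drift.

**Definition 4 (Controllability).** Let $\Gamma$ be a set of states. A supervisor $W$ is *$R$-controllable up to $\Gamma$* if:

- **(C1)** Every uncontrollable transition from $W\setminus\Gamma$ ends in $W$.
- **(C2)** For every $R$-trajectory $f$ with $f(0)\in W$ and $f(\tau)\notin W$, there is $t<\tau$ with $f([0,t])\subseteq W$ and $f(t)\in F(W)\cup\Gamma$.

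For $\Gamma=\varnothing$, $W$ is called *$R$-controllable*. ∎

Condition (C2) adapts the definitions of [2], [5]. It lets the forcible event become enabled during a delay, and it forbids stopping time at a deadline.

**Definition 5 (Proper Supervisor).** Let $R'\subseteq R$. A supervisor $W$ is *$(R,R')$-proper* if it is $R$-controllable and, from every state of $W$, its closed loop under $R$ contains an $R'$-run to a marked state. It is *$R$-proper* (controllable and nonblocking) if it is $(R,R)$-proper. ∎

Enlarging $W$ enlarges its closed loop, so unions of $R$-proper supervisors are $R$-proper. The union $W_R^*$ of all of them is the *maximally permissive supervisor*. The control problem is solvable if $(l_0,\mathbf 0)\in W_R^*$.

A set is *polyhedral* if, in each location, it is a Boolean combination of rational linear inequalities. A polyhedral supervisor is a finite automaton, obtained from $G$ by strengthening invariants and controllable guards with linear constraints.

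We write $s\equiv s'$ if the locations agree and each clock either has the same value in both states or exceeds $M$ in both. Equivalent states have matching transitions, and they stay equivalent along trajectories with the same slopes. A union of $\equiv$-classes is *saturated*.

**Example 1 (Bus-Pedestrian [2], [5]).** A bus passes uncontrollably at $x=2$. A pedestrian can be forced to jump once $y\ge1$, and must jump before the bus passes. Under drift $\varepsilon$, the maximally permissive supervisor allows, before the jump, the states with

$$x<2\quad\wedge\quad(1+\varepsilon)(1-y)<(1-\varepsilon)(2-x).$$

The problem is therefore solvable exactly when $\varepsilon<1/3$. Near the point $(2,1)$, membership depends on the ratio of two arbitrarily small distances. No fixed grid resolves this ratio.

## III. Synthesis for Any Number of Clocks

### A. Problem Formulation

We are given a plant and rate assignments $R^-\Subset R\Subset R^+$. The objective is a polyhedral $R$-proper supervisor that contains every $(R^+,R^-)$-proper supervisor. The competing supervisors tolerate slightly more drift than specified, and need slightly less to complete their tasks. They may be arbitrary sets.

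### B. Bad State Condition

For polyhedral sets $Z\subseteq\mathit{Inv}$ and $\Gamma$, let $\Phi_\Gamma(Z)$ be obtained from $Z$ by deleting

1. the states outside $\Gamma$ with an uncontrollable transition that ends outside $Z$, and
2. the states from which some $R$-trajectory ends outside $Z$ and has no point in $F(Z)\cup(Z\cap\Gamma)$.

This is the reach-while-avoiding step of [12], [13], with the additional set $\Gamma$.

**Property 1 (Bad State Step).** The set $\Phi_\Gamma(Z)$ is polyhedral and computable. It contains every subset of $Z$ that is $R$-controllable up to $\Gamma$. If $\Phi_\Gamma(Z)=Z$, then $Z$ is $R$-controllable up to $\Gamma$.

*Proof.* See Appendix B-A. ∎

Iterating $\Phi_\varnothing$ need not terminate. We therefore iterate only over a bounded time horizon, between checkpoints.

### C. Checkpoints

Let $a$ and $b$ be the smallest and largest endpoints in $R^+$. Choose a rational $\kappa>1$ such that multiplication by any factor in $[1/\kappa,\kappa]$ maps each interval of $R^-$ into that of $R$, and each interval of $R$ into that of $R^+$. Put

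$$T=\frac1a,\qquad H=T+\frac1{2b},\qquad\delta=\frac a{4bn},\qquad J=K(\lfloor bH\rfloor+1).$$

Choose an integer $N\ge2/\delta$ with $1+2/(N\delta)\le\kappa$.

A state is *central* if no clock lies in an interval $(k-\delta,k)$ with $k\in\{1,\dots,M\}$. A *box* is given by a location and, for each clock, one of the sets

$$\{j/N\}\ \ (0\le j\le MN),\qquad(j/N,(j+1)/N)\ \ (0\le j<MN),\qquad(M,\infty).$$

A *checkpoint* is a box that contains a central state. We identify a set $Y$ of checkpoints with its union.

Add a timer $z$ of rate exactly $1$ that is never tested or reset. It is used only in the computation. Put $\Gamma_Y=Y\times[T,H]$.

**Property 2 (Bounded Horizon).** Iterating $\Phi_{\Gamma_Y}$ from $\mathit{Inv}\times[0,H]$ reaches a fixpoint $Z_Y$ after finitely many steps. It is the largest subset of $\mathit{Inv}\times[0,H]$ that is $R$-controllable up to $\Gamma_Y$.

*Proof.* See Appendix B-B. ∎

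Let $V_Y$ be the projection of $Z_Y$ that forgets the timer.

**Property 3 (Chaining).** If $Y\times\{0\}\subseteq Z_Y$, then $V_Y$ is $R$-controllable, and from every state of $V_Y$ its closed loop has a run to $Y$.

*Proof.* See Appendix B-C. ∎

### D. Nonblocking Condition

The *checkpoint graph* of $Y$ has the members of $Y$ as vertices. It has an arc $\beta\to\beta'$ if, from **every** state of $\beta$, the closed loop of $V_Y$ under $R$ has a run to $\beta'$ with at most $J$ events. A checkpoint is *final* if every one of its states has such a run to a marked state.

### E. Synthesis

**Algorithm 1 (Synthesis under Drift).**

1. For every set $Y$ of checkpoints, compute $Z_Y$, $V_Y$ and the checkpoint graph.
2. Accept $Y$ if $Y\times\{0\}\subseteq Z_Y$ and every vertex has a path to a final vertex.
3. Return the union $V$ of the sets $V_Y$ over all accepted $Y$.

**Theorem 1 (Synthesis up to an Arbitrarily Small Rate Margin).** For every plant satisfying (A1) and (A2) and all $R^-\Subset R\Subset R^+$, Algorithm 1 terminates. Its output $V$ is polyhedral and $R$-proper, and it contains every $(R^+,R^-)$-proper supervisor.

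*Proof.* See Appendix B-D. ∎

A *safety plant* is one whose unmarked locations have no outgoing edges. Its *drift margin* $\varepsilon^*$ is the supremum of the rational $\varepsilon\in[0,1)$ for which the control problem under $R_\varepsilon$ is solvable. We put $\varepsilon^*=0$ if there is no such $\varepsilon$.

**Corollary 1 (Drift Margin).** The drift margin of a safety plant satisfying (A1) and (A2) is computable to any precision. For every rational $\varepsilon\in[0,\varepsilon^*)$, a polyhedral supervisor solves the problem under $R_\varepsilon$.

*Proof.* See Appendix B-E. ∎

## IV. Exact Synthesis for Two Clocks

Let $C=\{x,y\}$, with location-independent rate intervals $[a_x,b_x]$ and $[a_y,b_y]$. At least one of them is not a point, since otherwise regions apply. In this section, $a$ and $b$ are the smallest and largest of the four endpoints. Put

$$\mu=a_y/b_x<\nu=b_y/a_x,\qquad p=\nu x-y,\qquad q=y-\mu x.$$

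A valuation is reachable from another by a trajectory exactly when neither $p$ nor $q$ decreases.

The increments of trajectories of duration at most $1/(2bK)$ form a convex set with nonempty interior. Choose $g$, the inverse of a positive integer, so that this set contains a closed axis-parallel square of side $g$. A *grid class* is the $\equiv$-class of a state with both coordinates in $g\mathbb Z$. There are finitely many grid classes.

Choose a rational $h>0$ with $g,\mu g,\nu g\in h\mathbb Z$. With $\prec$ ranging over $<$ and $\le$, the *atoms* are:

| Atom | Constants |
|---|---|
| $x\prec c$ | $\nu c\in h\mathbb Z$, $\ 0\le c\le M$ |
| $c\prec x$ | $\mu c\in h\mathbb Z$, $\ 0\le c\le M$ |
| $y\prec c$ and $c\prec y$ | $c\in h\mathbb Z$, $\ 0\le c\le M$ |
| $p\prec c$ | $c\in h\mathbb Z$, $\ -M\le c\le\nu M$ |
| $q\prec c$ | $c\in h\mathbb Z$, $\ -\mu M\le c\le M$ |

A set is *positive* if, in each location, it is a union of intersections of atoms. There are finitely many positive sets. They include the grid classes and all Boolean combinations of the guards and invariants of $G$.

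**Property 4 (Bad States).** If $X\subseteq\mathit{Inv}$ is saturated and has a positive complement, then the same holds for $\Phi_\varnothing(X)$.

*Proof.* See Appendix B-F. ∎

Property 4 is a version, with forcing, of the finite simulation quotient in the plane [15], [19]. It does not settle nonblockingness, because the set of blocking states need not be positive. The next two properties overcome this. Let $\mathit{Co}(X)$ be the set of states of $X$ from which its closed loop has a run to a marked state.

**Property 5 (Grid States Suffice).** If $X$ is polyhedral and $R$-controllable, then from every state of $X$ its closed loop has a run to a grid class.

*Proof.* See Appendix B-G. ∎

**Property 6 (Nonblocking States).** If $X\subseteq\mathit{Inv}$ is polyhedral and saturated, then $\mathit{Co}(X)$ is polyhedral, saturated and computable.

*Proof.* See Appendix B-H. ∎

**Algorithm 2 (Exact Synthesis).**

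1. Set $X:=\mathit{Inv}$.
2. Apply $\Phi_\varnothing$ to $X$ until a fixpoint is reached.
3. If some grid class meets $X$ but not $\mathit{Co}(X)$, delete it from $X$ and go to step 2. Otherwise return $X$.

**Theorem 2 (Maximal Permissiveness).** For a two-clock plant satisfying (A1) and (A2), with rates as above, Algorithm 2 terminates and returns $W_R^*$. In particular, $W_R^*$ is polyhedral and solvability is decidable.

*Proof.* See Appendix B-I. ∎

## V. Case Study

The following plant shows that Theorem 1 cannot in general return $W_R^*$ itself. It has clocks $w,x,y,d$, all with rates in $[1,2]$. After rescaling time, this is drift $1/3$. There are no invariants, all edges have distinct events, and only the location $\bot$ is unmarked. In the table, $i$ ranges over $\{x,y\}$ and $\bar\imath$ is the other of these two clocks.

| Edge | Type | Guard | Reset |
|---|---|---|---|
| $l_0\to l_1$ | controllable | true | $y$ |
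| $l_1\to A_x$ (*start*) | controllable | true | $w,d$ |
| $A_i\to Q_i$ (*check*) | controllable, forcible | $w=8$ | |
| $A_i\to A_i'$ | uncontrollable | $w>8\wedge d\le8$ | $i$ |
| $A_i'\to A_{\bar\imath}$ | uncontrollable | $w=16$ | $w,d$ |
| $Q_i\to\bot$ | uncontrollable | $d\ge10\wedge i\le16$ | |
| $A_x\to\bot$ | uncontrollable | $w=0\wedge x\le9\wedge y\le3$ | |

This is a safety plant satisfying (A1) and (A2).

**Proposition 1 (No Finite Optimum).** Let $0<\lambda\le1$. The maximally permissive supervisor allows *start* at $x=10-\lambda$, $y=2+\lambda$ if and only if $\lambda\notin\{1,\frac12,\frac14,\dots\}$. These clock values are reachable in $l_1$ in its closed loop. Hence no polyhedral supervisor is maximally permissive.

*Proof.* See Appendix B-J. ∎

## VI. Conclusion and Future Work

For diagonal-free, strongly non-Zeno plants, predicate-based nonblocking synthesis survives clock drift. An arbitrarily small margin in the rates yields a finite supervisor for any number of clocks. With two clocks and location-independent rate intervals, no margin is needed.

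Both algorithms use quantifier elimination, and we claim no complexity bound for them. Efficient versions, diagonal constraints and exact synthesis with three clocks remain to be studied.

## Appendix A: Technical Lemmas

We use effective quantifier elimination for linear real arithmetic [20]. A set defined by a first-order formula over rational linear inequalities is polyhedral and can be computed from the formula.

**Lemma 1 (Runs).** Suppose that all rates lie in $[a,b]$.

1. In a run with $K$ events, at least $1/b$ time units pass between the first event and the last. Hence a run of duration at most $H$ has fewer than $J$ events.
2. Every run of duration $1/(2b)$ contains a central state.

*Proof.* 1) Split the $K$ edges into $n+1$ consecutive blocks of length $|L|$. Each block contains a cycle, so by (A2) it resets some clock and tests that this clock is at least $1$. Two blocks share such a clock. It is reset in the earlier block and is at least $1$ in the later one, which takes time at least $1/b$.

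2) During the run, each clock gains at most $1/2$. A clock leaves an interval $(k-\delta,k)$ by reaching $k$ or by a reset. It must then gain at least $1-\delta\ge3/4$ to enter such an interval again. So each clock spends at most $\delta/a$ time units in these intervals. The total is at most $n\delta/a=1/(4b)$, which is less than the duration. ∎

**Lemma 2 (Polyhedral Operations).** For polyhedral $P$, the following are polyhedral and computable:

- the set $\mathit{wait}_R(P)$;
- the set of pairs $(s,s')$ joined by an $R$-trajectory whose points, except possibly the last, lie in $P$.

Consequently, so is reachability in the closed loop of $P$ with a given bound on the number of events.

*Proof* (compare [13]). By averaging slopes, $u'$ is reachable from $u$ in time $\tau$ exactly when $u'(x)-u(x)\in\tau R(l,x)$ for all $x$. This condition is linear in $(u,u',\tau)$, which proves the first claim.

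The hyperplanes describing $P$ divide the space into finitely many relatively open convex cells. Take a joining trajectory with the fewest linear pieces. If two nonconsecutive breakpoints, other than the last point, lay in one cell, a straight segment between them would save a piece. So each cell contains at most two such breakpoints.

Cutting the pieces at the hyperplanes gives a computable bound on the number of segments, each of which lies in one cell apart from its endpoints. An open segment lies in a cell exactly when its endpoints lie in the closure of the cell and its midpoint lies in the cell. These conditions are linear, so quantifier elimination applies. ∎

**Lemma 3 (Progress).** Let $Z$ be polyhedral and $R$-controllable up to $\Gamma$. Let $f$ be an $R$-trajectory on $[0,\tau]$ with $f(0)\in Z$. Then there is $t\le\tau$ such that $f|_{[0,t]}$ belongs to the closed loop of $Z$, and either $t=\tau$ or $f(t)\in F(Z)\cup\Gamma$.

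*Proof.* If $f$ stays in $\mathit{wait}_R(Z)$, take $t=\tau$. Otherwise there is a first time $t^*$ with $f(t^*)\notin\mathit{wait}_R(Z)$, because trajectories from a waiting state remain among waiting states for a positive time.

If $f(t^*)\notin Z$, apply (C2) to $f|_{[0,t^*]}$.

If $f(t^*)\in Z$, then arbitrarily short trajectories from $f(t^*)$ end outside $Z$. Take one that ends in a ball around $f(t^*)$ meeting only those defining hyperplanes that pass through $f(t^*)$. The straight segment to its endpoint lies outside $Z$, except for its start. By (C2), $f(t^*)\in F(Z)\cup\Gamma$. ∎

For $z\ge0$, write $(l,u)\sim_z(l,u')$ if every clock $x$ satisfies one of the following:

- **(a)** $u(x)=u'(x)$.
- **(b)** Both values exceed $M$.
- **(c)** Both values lie in the same interval $(k-1,k)$ with $k\in\{1,\dots,M\}$. Their distances to $k$ have a ratio in $[1/\kappa,\kappa]$, and both distances are at most $1-az$.

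This relation is symmetric and is contained in $\sim_0$. For $z\ge T$, case (c) is impossible, so $\sim_z$ equals $\equiv$.

**Lemma 4 (Shadowing).**

1. Any two states of a checkpoint are related by $\sim_0$.
2. If $s\sim_z s'$, then $s\in\mathit{Inv}$ if and only if $s'\in\mathit{Inv}$. The same edges are enabled at both states, the same ones are preemptive, and their targets are related by $\sim_z$.
3. Let $s\sim_z s'$. For every $R$-trajectory $f$ from $s$, there is an $R^+$-trajectory $f'$ from $s'$ of the same duration with $f(t)\sim_{z+t}f'(t)$ for all $t$. The same holds with $(R^-,R)$ in place of $(R,R^+)$.

*Proof.* 1) Consider a coordinate in which the checkpoint is a bounded open interval. One of its points has distance at least $\delta$ to the next integer, so all of them have distance at least $\delta/2$. Any two of these distances differ by less than $1/N$. Their ratio is therefore at most $1+2/(N\delta)\le\kappa$. The other coordinates satisfy (a) or (b).

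2) Related values satisfy the same comparisons with integers up to $M$, and a reset establishes (a).

3) Treat each clock separately. In cases (a) and (b), copy its slopes. In case (c), put $\rho=(k-u'(x))/(k-u(x))$ and define

$$k-f'_x(t)=\rho\,(k-f_x(t))$$

until both values reach $k$, which they do simultaneously. From then on, copy the slopes. Until then, the slopes are multiplied by $\rho\in[1/\kappa,\kappa]$, the ratio of the distances is constant, and both distances decrease at rate at least $a$. ∎

**Lemma 5 (Positive Sets).** In the setting of Section IV:

1. The preimage of a positive set under a reset is positive.
2. If $P$ is positive, so is the set $\mathit{Pre}(P)$ of states with a trajectory ending in $P$.
3. If $B\subseteq O$ are positive, so is the set of states with a trajectory that lies in $O$ and ends in $B$.

*Proof.* 1) Setting $x=0$ turns $p\prec c$ and $q\prec c$ into $-c\prec y$ and $y\prec c$. Setting $y=0$ turns them into $x\prec c/\nu$ and $-c/\mu\prec x$. Each result is an atom or is constant on the nonnegative quadrant. The other atoms are unchanged or become constant.

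2) It suffices to treat a nonempty intersection $P$ of atoms that includes $0\le x$ and $0\le y$. We have $u\in\mathit{Pre}(P)$ exactly when the half-planes of $P$ have a common point with the half-planes $p\ge p(u)$ and $q\ge q(u)$.

By Helly's theorem, if they do not, then a minimal family of two or three of them has empty intersection. This family involves one of the last two half-planes, and its normals are positively dependent. The only such dependencies come from the identities

$$p=p,\quad q=q,\quad p+q=(\nu-\mu)x,\quad\mu p+\nu q=(\nu-\mu)y,\quad p=\nu x-y,\quad q=y-\mu x.$$

Hence $\mathit{Pre}(P)$ is defined by the upper bounds of $P$ on $p,q,x,y$, together with

- $p\prec\nu c-c'$ for all atoms $x\prec c$ and $c'\prec y$ of $P$;
- $q\prec c-\mu c'$ for all atoms $y\prec c$ and $c'\prec x$ of $P$.

A new inequality is strict if one of its two atoms is strict. All these constraints are atoms.

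3) Write $O$ as a union of intersections $P$ of atoms. Let $P^+$ consist of the non-strict versions of the upper bounds of $P$. Let $P^-$ consist of the non-strict versions of its lower bounds, together with its unchanged bounds on $p$ and $q$.

Along a trajectory, $x$ and $y$ strictly increase, while $p$ and $q$ do not decrease. So a straight trajectory from $u$ to $v\ne u$ lies in $P$, apart from its endpoints, exactly when $u\in P^-$ and $v\in P^+$. Every trajectory in $O$ splits into finitely many such segments.

The required set is therefore the least $D\supseteq B$ such that

$$O\cap P^-\cap\mathit{Pre}(D\cap P^+)\subseteq D\qquad\text{for every }P.$$

The case $v=u$ adds nothing, since then $u\in D$ already. All iterates of this closure are positive by 2), and there are finitely many positive sets. ∎

## Appendix B: Proofs of Properties and Theorems

### A. Proof of Property 1

Computability follows from Lemma 2.

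Let $W\subseteq Z$ be controllable up to $\Gamma$. By (C1), the first rule deletes no state of $W$. A trajectory from $W$ that ends outside $Z$ also ends outside $W$. By (C2), it meets $W\cap(F(W)\cup\Gamma)\subseteq F(Z)\cup(Z\cap\Gamma)$. So the second rule deletes no state of $W$ either.

Now let $\Phi_\Gamma(Z)=Z$. Condition (C1) is immediate. Suppose that $f$ violates (C2), and let $t^*$ be the infimum of the times at which $f$ is outside $Z$. Since $Z$ is polyhedral, $f$ is outside $Z$ either at $t^*$ or throughout a short interval after $t^*$. Truncating $f$ there shows that the second rule deletes $f(0)$, a contradiction.

### B. Proof of Property 2

Let $Z_0,Z_1,\dots$ be the iterates. Put $S_{-1}=\{z>H\}$. For $j\ge0$, let $S_j$ consist of $S_{-1}$ and the pairs $(s,z)$ such that every $R$-run from $s$ of duration at most $H-z$ has at most $j$ events. Trajectories preserve $S_j$, and transitions lead from $S_j$ into $S_{j-1}$. By Lemma 1, $S_J$ is the whole space.

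We show by induction that $Z_i\cap S_j$ is constant for $i\ge2j+2$. For $j=-1$ this set is empty.

Let $j\ge0$ and work inside $S_j$. For $i\ge2j$, whether the target of a transition belongs to $Z_i$ does not depend on $i$. So the first rule deletes nothing from $Z_{2j+1}$ or from later iterates. For the same reason, the set $\Pi$ of states with a preemptive transition into $Z_i$ is constant.

Put $A=Z_{2j+1}\cap(\Pi\cup\Gamma_Y)$. The second rule deletes no point of $A$, so $A$ is the set to be avoided in all later steps. Suppose that a state of $Z_{2j+2}$ is deleted. It has a trajectory that avoids $A$ and ends outside $Z_{2j+2}$. This trajectory can be continued, avoiding $A$, until it ends outside $Z_{2j+1}$. But then the state would already have been deleted from $Z_{2j+1}$, a contradiction.

Thus the iteration stabilizes. The remaining claim follows from Property 1.

### C. Proof of Property 3

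Every $s\in V_Y$ has a timer value $z$ with $(s,z)\in Z_Y\setminus\Gamma_Y$. Indeed, if a given value puts it in $\Gamma_Y$, then $s\in Y$ and we may use $z=0$. This gives (C1) for $V_Y$.

Let $f$ start in $V_Y$ and end outside it. Lift $f$ to a trajectory starting in $Z_Y$. By (C2), it reaches $F(Z_Y)$ or $\Gamma_Y$ while still in $Z_Y$. In the first case its projection has reached $F(V_Y)$, as required. In the second case, set the timer to $0$, which keeps the state in $Z_Y$, and repeat the argument for the rest of $f$. Consecutive restarts are at least $T$ apart, so the first case eventually occurs. This gives (C2).

For the last claim, start in $Z_Y$ and apply Lemma 3 to any trajectory of duration $H+1$. It cannot be completed inside $Z_Y$, so the closed loop reaches $\Gamma_Y$ or $F(Z_Y)$. In the second case, take a preemptive transition into $Z_Y$ and repeat. By Lemma 1, fewer than $J$ transitions occur, so $\Gamma_Y$ is reached. Since $\mathit{wait}_R(Z_Y)$ projects into $\mathit{wait}_R(V_Y)$, this run projects to a closed-loop run of $V_Y$.

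### D. Proof of Theorem 1

*Termination and properness.* There are finitely many sets $Y$, and each is processed effectively by Properties 1 and 2 and Lemma 2. If $Y$ is accepted, then $V_Y$ is controllable and each of its states has a closed-loop run to $Y$, by Property 3. From there, a path in the checkpoint graph yields a closed-loop run to a marked state. So $V_Y$ is $R$-proper, and hence so is $V$.

*Permissiveness.* Let $W$ be $(R^+,R^-)$-proper, and let $Y$ be the set of checkpoints that meet $W$. We show that $W\subseteq V_Y$ and that $Y$ is accepted.

**Step 1: a controllable neighborhood of $W$.** Put

$$U=\{(s,z): s\sim_z s'\text{ for some }s'\in W\}.$$

By Lemma 4(2), $U$ lies in $\mathit{Inv}\times[0,\infty)$ and satisfies (C1).

If an $R$-trajectory starts in $U$ and ends outside $U$, then its $R^+$-shadow from Lemma 4(3) starts in $W$ and ends outside $W$. The shadow first reaches $F(W)$ while in $W$. At that time the original trajectory has stayed in $U$ and is in $F(U)$. So $U$ is $R$-controllable.

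**Step 2: cutting off the timer.** Let $U'$ consist of the pairs $(s,z)\in U$ such that either

- $z\le T$, or
- some $R$-run of duration $z-T$ ends in $s$ and has no central state, except possibly its last.

By Lemma 1(2), $z\le H$ on $U'$. If $(s,z)\in U'$, $z\ge T$ and $s$ is central, then $s$ is equivalent to a state of $W$. Its box therefore belongs to $Y$, so $(s,z)\in\Gamma_Y$.

We claim that $U'$ is $R$-controllable up to $\Gamma_Y$. At a point of $U'\setminus\Gamma_Y$, either $z<T$ or the state is not central. Hence every transition from this point into $U$ ends in $U'$, by extending the witnessing run if necessary. This proves (C1).

For (C2), let a trajectory on $[0,\tau]$ start in $U'$ and end outside it. Let $t_c$ be the first time at which the timer is at least $T$ and the state is central, or $t_c=\tau$ if there is no such time. This is well defined because the central states form a closed set. On $[0,t_c]$, membership in $U'$ and in $U$ coincide, again by extending the witnessing run. There are two cases.

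- The trajectory stays in $U$ on $[0,t_c]$. Then $t_c<\tau$, and its point at time $t_c$ lies in $\Gamma_Y$.
- It is outside $U$ at some time in $[0,t_c]$. By Step 1, it reaches $F(U)$ before $t_c$ while still in $U$. At that point the timer is below $T$ or the state is not central. So the preemptive transition ends in $U'$, and the point lies in $F(U')$.

This proves the claim, and Property 2 gives $U'\subseteq Z_Y$.

Let $\widetilde W$ be the set of states that are $\sim_0$-related to a state of $W$. Then $\widetilde W\times\{0\}\subseteq U'$, and $Y\subseteq\widetilde W$ by Lemma 4(1). Hence

$$W\subseteq\widetilde W\subseteq V_Y\qquad\text{and}\qquad Y\times\{0\}\subseteq Z_Y.$$

**Step 3: shadowing runs to marked states.** Suppose that $s\sim_0s'$ and $s'\in\mathit{wait}_{R^+}(W)$. Every sufficiently short $R$-trajectory from $s$ has a shadow in $W$, and so stays in $\widetilde W$. Therefore $s\in\mathit{wait}_R(V_Y)$.

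Together with Lemma 4, this has the following consequence. Let $\rho$ be an $R^-$-run from $s'$ in the closed loop of $W$ under $R^+$, and let $s\sim_0s'$. Then $\rho$ is shadowed by a run from $s$ in the closed loop of $V_Y$ under $R$. The two runs have the same events at the same times, and from time $T$ on their states are equivalent.

For $\beta\in Y$, let $\theta(\beta)$ be the infimum of the durations of such runs $\rho$ from $\beta\cap W$ to a marked state. It is finite because $W$ is $(R^+,R^-)$-proper. Choose one of these runs with duration less than $\theta(\beta)+T$. By Lemma 4(1), every state of $\beta$ can shadow it.

- If it lasts at most $H$, then $\beta$ is final, by Lemma 1(1).
- Otherwise, by Lemma 1(2), it visits a central state at some time in $[T,H]$. The box $\beta'$ of this state belongs to $Y$, and all the shadows are in $\beta'$ at that point. So $\beta\to\beta'$ is an arc. The rest of the run shows that $\theta(\beta')<\theta(\beta)$.

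Since $Y$ is finite, every vertex has a path to a final vertex. Thus $Y$ is accepted, and $W\subseteq V$.

### E. Proof of Corollary 1

In a safety plant, a supervisor is $(R,R')$-proper exactly when it is $R$-controllable and contains only marked states. Solvability is therefore preserved when the drift decreases.

Fix $m\ge3$. For $j=1,\dots,m-2$, run Algorithm 1 with $R_0\Subset R_{j/m}\Subset R_{(j+1)/m}$. If the output contains the initial state, then $\varepsilon^*\ge j/m$. If it does not, then $\varepsilon^*\le(j+1)/m$. This determines an interval of length at most $2/m$ that contains $\varepsilon^*$.

For $\varepsilon<\varepsilon^*$, choose rationals $\varepsilon<\varepsilon_1<\varepsilon_2<\varepsilon^*$. The output for $R_0\Subset R_{\varepsilon_1}\Subset R_{\varepsilon_2}$ contains the initial state and is $R_\varepsilon$-proper.

### F. Proof of Property 4

Both deletion rules respect $\equiv$, so saturation is preserved.

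Let $B$ be the complement of $X$. By Lemma 5(1), the set of states with an uncontrollable transition into $B$ is positive.

The complement $O$ of $F(X)$ is the union of $B$ with the set of states at which every edge either gives no preemptive transition or leads into $B$. It is positive by the same lemma. By Lemma 5(3), the states with a trajectory in $O$ ending in $B$ also form a positive set. The union of the two positive sets of bad states with $B$ is the complement of $\Phi_\varnothing(X)$.

### G. Proof of Property 5

By the choice of $g$, every state has a trajectory of duration at most $1/(2bK)$ to a point of $(g\mathbb Z)^2$. Apply Lemma 3 to this trajectory. Either the closed loop completes it, or it reaches $F(X)$. In the second case, take a preemptive transition into $X$ and try again.

If $K$ attempts were interrupted, there would be $K$ events within time $1/(2b)$. This contradicts Lemma 1(1).

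### H. Proof of Property 6

The closed loop of a saturated set respects $\equiv$, so $\mathit{Co}(X)$ is saturated.

Choose a rational $\gamma>0$ with $2\gamma<(\nu-\mu)a/(bK)$. Consider the lines on which $p$ or $q$ equals a fixed multiple of $\gamma$. A *gate* is a connected component, in one location, of the intersection of one such line with $\mathit{wait}_R(X)$ and $[0,M+2]^2$. By Lemma 2, there are finitely many gates and they are computable.

Moving along a gate with $x$ increasing is a closed-loop trajectory. Therefore $\mathit{Co}(X)$ meets each gate in an initial segment, of the form $x<c$ or $x\le c$ for some real $c$.

*Long runs meet gates.* Consider a closed-loop run with more than $K$ events. By Lemma 1(1), between its first and its $K$-th event it contains a trajectory of duration $1/(bK)$. Copy the slopes of this trajectory from an equivalent starting state in $[0,M+1]^2$.

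The copy belongs to the closed loop and stays in $[0,M+2]^2$. Along it, $p+q=(\nu-\mu)x$ increases by more than $2\gamma$. So $p$ or $q$ takes a value in $\gamma\mathbb Z$ at an interior time, when the copy is in $\mathit{wait}_R(X)$. Hence, between its first and its $K$-th event, the original run visits a state equivalent to a point of a gate.

*A finite formula.* Let $\pi$ choose an initial segment of each gate, by one real number and one bit per gate. Let $U_\pi$ be the union of these segments. Let $\Psi_\pi$ be the set of states with a closed-loop run that has at most $K$ events and ends in a marked state or in a state equivalent to a point of $U_\pi$. Call $\pi$ *stable* if every gate point in $\Psi_\pi$ lies in $U_\pi$. We claim that

$$\mathit{Co}(X)=\bigcap_{\pi\text{ stable}}\Psi_\pi.$$

For the choice $\pi$ that selects exactly the gate points in $\mathit{Co}(X)$, we have $\Psi_\pi\subseteq\mathit{Co}(X)$. This choice is therefore stable, which proves the inclusion $\supseteq$.

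Conversely, let $\pi$ be stable, and let $s$ have a closed-loop run to a marked state with $m$ events. We prove $s\in\Psi_\pi$ by induction on $m$. For $m\le K$ this is immediate. For $m>K$, the run visits a state equivalent to a gate point $s'$ after at least one and fewer than $K$ events. The state $s'$ has a run to a marked state with fewer than $m$ events, so $s'\in\Psi_\pi$. By stability $s'\in U_\pi$, and hence $s\in\Psi_\pi$.

By Lemma 2, the displayed intersection is defined by a formula of linear real arithmetic. Quantifier elimination computes it.

### I. Proof of Theorem 2

Throughout the algorithm, $X$ is saturated and has a positive complement. This holds initially. It is preserved in step 2 by Property 4, and in step 3 because grid classes are saturated and positive. All steps are effective by Properties 1 and 6. Since $X$ decreases and there are finitely many positive sets, the algorithm terminates.

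Every $R$-proper supervisor $W$ remains inside $X$. For step 2 this is Property 1. In step 3, $W\subseteq X$ implies $W\subseteq\mathit{Co}(X)$, so the deleted class does not meet $W$.

The returned set is controllable by Property 1. Every grid class that meets it also meets $\mathit{Co}(X)$, and so lies in $\mathit{Co}(X)$ by saturation. By Property 5, $X=\mathit{Co}(X)$. Thus $X$ is $R$-proper and equals $W_R^*$.

### J. Proof of Proposition 1

The set of all states in $l_0$ and $l_1$ is proper, and the stated clock values are reached in it with all rates equal to $1$. Let $s_\lambda$ be the state after *start*. Note that $\bot$ is reachable from $Q_i$ exactly when

$$i\le16\quad\text{and}\quad d\ge2i-22.\tag{1}$$

*The case $\lambda=2^{-k}$.* Suppose that a proper supervisor $W$ contains a state in $A_i$ with $w=d=0$ and $i=10+\xi$, where $|\xi|\le1/2$. Let $w$ run at rate $2$, and let $x$ and $y$ run at rate $1$. Let $d$ reach $6+2\xi$ when $w=8$, and run at rate $1$ afterwards.

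The only preemptive transition on this trajectory is *check* at $w=8$. Its target satisfies (1). As $Q_i$ has no preemptive transitions, that target is not in $W$. By (C2), the trajectory stays in $W$.

Take the edge to $A_i'$ when $d=8$, which is at $w=12-4\xi$, and take the next edge at $w=16$. Both edges are uncontrollable, and $A_i'$ has no preemptive transitions. So $W$ contains the resulting state in $A_{\bar\imath}$, where $i=2+2\xi$ and the other clock has gained $8$.

Applying this to $x$ and then to $y$ shows that $s_\lambda\in W$ implies $s_{2\lambda}\in W$ whenever $\lambda\le1/2$. But $s_1$ has an uncontrollable transition to $\bot$. Hence $s_{2^{-k}}\notin W_R^*$ for every $k\ge0$.

*All other $\lambda$.* At $w=8$ in $A_i$, force *check* if (1) fails, and disable it otherwise. Let $W$ be the set of states reachable from $s_\lambda$ under this rule. It is controllable, since a trajectory can leave it only by passing a state where *check* is forced. No run in it reaches $\bot$ from $Q_i$.

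Suppose that $A_i$ is entered with $i\ge10+\xi$, for any real $\xi$, and that the run continues to $A_{\bar\imath}$. At $w=8$ we have $i\ge14+\xi$, so (1) gives $d\ge6+2\xi$. The clock $i$ is reset at most $2-2\xi$ time units later, hence at $w\le12-4\xi$. On entering $A_{\bar\imath}$ we therefore have $i\ge2+2\xi$, and the other clock has gained at least $8$.

By induction, the $k$-th return to $A_x$ satisfies

$$x\ge10-2^k\lambda,\qquad y\ge2+2^k\lambda.$$

The guard of $A_x\to\bot$ would then require $2^k\lambda=1$. So $W$ avoids $\bot$ and is proper, and $s_\lambda\in W_R^*$.

A polyhedral set meets a line in finitely many intervals, which proves the last claim.

## References

[1] P. J. Ramadge and W. M. Wonham, "The control of discrete event systems," *Proc. IEEE*, vol. 77, no. 1, 1989.

[2] B. A. Brandin and W. M. Wonham, "Supervisory control of timed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 39, no. 2, 1994.

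[3] R. Alur and D. L. Dill, "A theory of timed automata," *Theor. Comput. Sci.*, vol. 126, no. 2, 1994.

[4] H. Wong-Toi and G. Hoffmann, "The control of dense real-time discrete event systems," in *Proc. CDC*, 1991.

[5] A. Rashidinejad, M. Reniers, and M. Fabian, "Supervisory control synthesis of timed automata using forcible events," arXiv:2102.09338, 2021; *IEEE Trans. Autom. Control*, vol. 69, no. 2, 2024.

[6] A. Puri, "Dynamical properties of timed automata," *Discrete Event Dyn. Syst.*, vol. 10, 2000.

[7] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, "What's decidable about hybrid automata?" *J. Comput. Syst. Sci.*, vol. 57, no. 1, 1998.

[8] T. A. Henzinger and P. W. Kopke, "State equivalences for rectangular hybrid automata," in *Proc. CONCUR*, 1996.

[9] M. De Wulf, L. Doyen, N. Markey, and J.-F. Raskin, "Robust safety of timed automata," *Formal Methods Syst. Des.*, vol. 33, 2008.

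[10] K. Chatterjee, T. A. Henzinger, and V. S. Prabhu, "Timed parity games: Complexity and robustness," arXiv:1011.0688, 2010.

[11] O. Sankur, P. Bouyer, N. Markey, and P.-A. Reynier, "Robust controller synthesis in timed automata," in *Proc. CONCUR*, 2013.

[12] H. Wong-Toi, "The synthesis of controllers for linear hybrid automata," in *Proc. CDC*, 1997.

[13] M. Benerecetti, M. Faella, and S. Minopoli, "Automatic synthesis of switching controllers for linear hybrid automata," arXiv:1103.4584, 2011.

[14] C. Dima, M. Hammami, Y. Oualhadj, and R. Laleau, "Deciding the synthesis problem for hybrid games through bisimulation," arXiv:2409.05498, 2024.

[15] T. A. Henzinger, B. Horowitz, and R. Majumdar, "Rectangular hybrid games," in *Proc. CONCUR*, 1999.

[16] M. Fränzle, "Analysis of hybrid systems: An ounce of realism can save an infinity of states," in *Proc. CSL*, 1999.

[17] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," in *Proc. HSCC*, 2017.

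[18] E. Asarin, O. Maler, A. Pnueli, and J. Sifakis, "Controller synthesis for timed automata," *IFAC Proc. Volumes*, vol. 31, no. 18, 1998.

[19] M. R. Henzinger, T. A. Henzinger, and P. W. Kopke, "Computing simulations on finite and infinite graphs," in *Proc. FOCS*, 1995.

[20] J. Ferrante and C. Rackoff, "A decision procedure for the first order theory of real addition with order," *SIAM J. Comput.*, vol. 4, no. 1, 1975.
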